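\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{An Asymptotically Sharp Upper Bound for the Cubes of Odd Cycles of Length $8q-1$, $q$ Prime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G(d,p)$ be the independence number of the $d$th strong power of the cycle $C_p$. The value of $G(3,p)$ is known up to an additive constant when $p\equiv1,3,5\pmod 8$, but for $p\equiv7\pmod 8$ the published bounds are about $p/2$ apart. We close this gap asymptotically when $p=8q-1$ and $q$ is prime, by showing that $G(3,p)=(p^3-p^2-6p)/8+o(p)$. For these lengths, no search can improve the classical construction by more than $o(p)$ codewords. If moreover $p\equiv 7\pmod{2^d}$ for a fixed $d\geq3$, then $G(d,p)=(p^d-p^{d-1}-6p^{d-2})/2^d+o(p^{d-2})$.
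\end{abstract}

\section{Introduction}

The Shannon capacity of the cycle $C_p$ is $\sup_d G(d,p)^{1/d}$, where $G(d,p)=\alpha(C_p^d)$ and powers are taken in the strong product \cite{S}. For odd $p\geq5$, it is known only when $p=5$ \cite{L}. Lower bounds come from large independent sets, which are the same thing as packings of the torus $\mathbb Z_p^d$ by cubes of side $2$.

The systematic study of $G(d,p)$ began with Baumert \textit{et al.}~\cite{B}. They determined $G(2,p)$ for all $p$, and $G(3,p)$ for $p\equiv1,3\pmod8$. Bohman, Holzman, and Natarajan \cite{BHN13} determined $G(3,p)$ to within $2$ for $p\equiv5\pmod8$, and exactly when such a $p$ is prime. For $p\equiv 7\pmod 8$, the results of \cite{B} give
\begin{equation}\label{eq:old}
\frac{p^3-p^2-6p}{8}-O(1)\ \leq\ G(3,p)\ \leq\ \frac{p^3-p^2-2p}{8}.
\end{equation}

Small cases in this last class have been attacked by computer. Mathew and \"Osterg\aa rd \cite{MO} combined prescribed symmetries with stochastic search to obtain $G(3,15)\geq381$. This is the only unsettled three-dimensional entry of their table, where the upper bound is $390$. A packing of size $382$ is due to Codenotti, Gerace, and Resta \cite{CGR}, and one of size $383$ was recently found by Itty \textit{et al.}~\cite{I}. The best bounds on the capacity itself now come from higher powers \cite{BBZ,BPZ,I}.

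The two main terms in (\ref{eq:old}) equal $382.5$ and $390$ at $p=15$, so all these packings lie at the lower end of the interval. One may ask whether the searches have missed denser packings, or whether the lower end is the truth. We show that it is asymptotically the truth for an infinite family of lengths:
\[
G(3,p)=\frac{p^3-p^2-6p}{8}+o(p)\qquad\text{for $p=8q-1$, $q$ prime, $q\to\infty$.}
\]
The new part is the upper bound. Being asymptotic, it does not determine $G(3,15)$. We have not been able to remove the assumption that $q$ is prime, which is used at a single point.

As in \cite{BHN09,BHN13}, we study a packing through its two-dimensional slices. The argument of \cite{BHN13} rests on slices with exactly one hole in every line. These do not exist for our lengths, so we develop a structure theory for slices with boundedly many extra holes. It shows that a packing beating our bound must follow one specific pattern, and a signed count of holes then excludes that pattern.

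The paper is organized as follows. Slices are analyzed in Section~\ref{sec:walls}, and a method for counting holes is introduced in Section~\ref{sec:mark}. The pattern is identified in Section~\ref{sec:dense} and excluded in Section~\ref{sec:count}. The results are stated and tabulated in Section~\ref{sec:results}.

\section{Holes and Walls}\label{sec:walls}

Throughout, $p\equiv7\pmod8$ is large and $k=(p-1)/2$, so $k\equiv3\pmod4$. Fix a packing of $\mathbb Z_p^3$, with coordinates $x,y,z$. An uncovered cell is a \emph{hole}. The cube covering a cell \emph{extends} from it in direction $+x$ or $-x$, according to which neighbor it also covers, and similarly for $y$ and $z$.

An \emph{$x$-line} is obtained by fixing $y$ and $z$, and an \emph{$x$-slice} by fixing $x$. The cubes meet a line in \emph{dominoes}, so a line has $2e+1$ holes for some $e\geq0$, its \emph{excess}. The line is \emph{good} if $e=0$ and \emph{bad} otherwise.

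The cubes meet a slice in squares. A slice has $p+2e$ holes, where its excess $e$ is the total excess of its lines in either direction. Since $p+2e\equiv p^2\pmod4$, the excess of a slice is odd. The total excess $E$ of $p$ parallel slices does not depend on their direction, and the number of cubes is
\begin{equation}\label{eq:size}
(p^3-p^2-2E)/8.
\end{equation}
Our aim is to prove that $E\geq(3-o(1))p$.

Fix an integer $K$, and call a slice \emph{tame} if its excess is at most $K$. Constants in $O(\cdot)$ depend only on $K$. In the rest of this section we consider one tame slice, with coordinates $(x,z)$. Its $x$-lines are called rows and its $z$-lines columns.

Regard the dominoes of a row as a matching in $C_p$. The symmetric difference of the matchings of rows $z$ and $z+1$ is a union of paths, which we call \emph{$x$-walls} at level $z+\frac12$. They end at the positions that are holes in exactly one of the two rows. If both rows are good and their holes are in different columns, there is exactly one wall, and its length is even. The \emph{$z$-walls} between adjacent columns are defined in the same way.

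\emph{Walls do not cross.} Suppose that an $x$-wall at level $z+\frac12$ contains the edge $\{x,x+1\}$. Then one of the two rows has this domino, and its square extends away from the other row. Hence neither column $x$ nor column $x+1$ has the domino $\{z,z+1\}$, and no $z$-wall between them contains that edge.

A hole is \emph{regular} if its row and column are good. A column is regular if all its holes are. There are $O(1)$ irregular holes and columns. The four squares next to a regular hole form a pinwheel. The hole is \emph{positive} if
\begin{equation}\label{eq:pin}
\begin{array}{c}
\text{the squares on its $+z$, $+x$, $-z$, $-x$ sides}\\
\text{extend in the directions $+x$, $-z$, $-x$, $+z$, respectively,}
\end{array}
\end{equation}
and \emph{negative} in the mirror image. From a positive hole $(x,z)$, an $x$-wall runs to the right at level $z+\frac12$ and another to the left at level $z-\frac12$. The $z$-wall between columns $x$ and $x+1$ runs downwards from it. Looking at the other end of that $z$-wall, we see that holes in consecutive regular columns have the same sign. Thus, along an interval of regular columns, the $z$-walls form a monotone path with steps of length at least $2$.

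A regular hole is the left end of one $x$-wall and the right end of one. Hence the number of $x$-walls containing the edge $\{x,x+1\}$ is constant along regular columns, and it varies by $O(1)$ overall. Let $N_x$ be its maximum, and define $N_z$ similarly.

\begin{lem}\label{lem:prod}
Every $x$-wall has length $O(N_x)$, and $N_xN_z=O(p)$.
\end{lem}

\begin{proof}
An $x$-wall of length $\ell$ spans an interval $I$ of regular columns with $\ell=O(|I|+1)$. The monotone path of $z$-walls in $I$ cannot cross it. So no two holes in $I$ lie in adjacent rows, except possibly the first and the last. With at most one exception, the $x$-wall from a hole in $I$ to the next row therefore ends outside $I$. All these walls leave $I$ on the same side, so $|I|-1\leq N_x$.

For the second claim we may assume that $N_x$ exceeds a large constant. Suppose that the $z$-walls in an interval $J$ of regular columns have total length at least $p$. They then pass every level, so every $x$-wall containing the first edge of $J$ has its right end in $J$. Thus $|J|\geq N_x-O(1)$. Cutting the regular columns into intervals of length at most $N_x/2$, we find that all $z$-walls together have length $O(p^2/N_x)$. Hence $N_z=O(p/N_x)+O(1)=O(p/N_x)$.
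\end{proof}

Fix $\varepsilon>0$, sufficiently small in terms of $K$. The slice is \emph{$x$-flat} if $N_x\leq\varepsilon p$. By Lemma~\ref{lem:prod}, a tame slice that is not $x$-flat is $z$-flat with $N_z=O(1/\varepsilon)$. A hole is \emph{$L$-calm} if all columns within distance $CL$ of it are regular, where $C$ is a sufficiently large constant depending on $K$. All but $O(L)$ holes are $L$-calm.

\begin{lem}\label{lem:flat}
An $x$-flat slice has a nonzero even \emph{slope} $A$, with $|A|\leq N_x=O(|A|)$, and a function $X:\mathbb Z\to\mathbb Z$ with the following properties.
\begin{enumerate}
\item[(a)] $X(z+p)=X(z)+Ap$. The step $X(z+1)-X(z)$ is even and $O(|A|)$, and it equals $A$ for all but $O(|A|)$ residues $z$.
\item[(b)] A good row $z$ has its hole at $X(z)$ modulo $p$. A bad row agrees with such a row outside $O(1)$ intervals of length $O(|A|)$.
\item[(c)] Let $L\geq|A|$. An $L$-calm hole $(x,z)$ has the sign of $A$, and $(x+A,z+1)$ is a regular hole of the same sign.
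\item[(d)] If $A>0$ in (c), then along the cells $x+1,\dots,x+L+1$ of row $z$, the direction $\pm z$ in which the squares extend changes exactly between $x+jA$ and $x+jA+1$, for $j\geq1$.
\end{enumerate}
\end{lem}

\begin{proof}
Take two good rows with only bad rows, or no rows, between them. Their matchings differ along an even path joining their holes. This path is covered by $O(1)$ walls, so its length is $O(N_x)$. Let $X$ follow these paths, and put $X(z)=X(z-1)$ for a bad row $z$. As all steps are even, $X(z+p)-X(z)=Ap$ with $A$ even.

Consider an $N_x$-calm hole $(x,z)$, and assume by symmetry that it is positive. A wall bordering a bad row has an irregular end, so it is far from column $x$. Every $x$-wall near this column therefore joins positive holes of two consecutive good rows, and it is a step of $X$ to the right. If $n\geq1$ of these walls contain $\{x,x+1\}$, then counting the passages of $X$ over this edge gives $A=n=N_x-O(1)$.

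Let $h_i$ be the hole in column $x+i$. Lift its height to an integer $Z_i$ by following the $z$-walls downwards from $Z_0=z$. The $x$-wall leaving $h_i$ to the right has level $Z_i+\frac12$, and the one entering $h_{i+1}$ from the left has level $Z_{i+1}-\frac12$. Since walls do not cross, these two are consecutive among the $A$ walls above the edge $\{x+i,x+i+1\}$. At $h_{i+1}$ the lower one is replaced by a wall one level higher, which preserves the cyclic order. So the next $A$ holes terminate the $A$ walls in turn, ending with the wall that leaves $h_i$. This gives
\[
Z_{i+A}=Z_i+1-p
\]
as long as we stay far from irregular columns. Parts (a)--(c) follow.

The changes in (d) occur where a $z$-wall passes row $z$. For $j\geq1$ and $jA\leq L+A$ we have $Z_{jA}=z+j-jp$ and $Z_{jA+1}=Z_1+j-jp$. Moreover, $Z_1+j<z$. Otherwise $Z_1+j'=z$ for some $1\leq j'\leq j$, and $h_{j'A+1}$ would be a second hole in row $z$. Hence the path passes the height $z-jp$ exactly between columns $x+jA$ and $x+jA+1$.
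\end{proof}

For a bounded slope, (a) says that $X(z)-Az$ is a constant plus a bounded even number. For larger slopes we use the following observation.

\begin{lem}\label{lem:equi}
Let $F:\mathbb Z\to\mathbb Z$ satisfy $F(i+1)-F(i)=m\neq0$ for all but $O(|m|)$ integers $i\in[0,p)$. Then $F(i)$ is within distance $w$ of a given residue modulo $p$ for only $O(w+|m|)$ integers $i\in[0,p)$.
\end{lem}

\begin{proof}
Split $[0,p)$ into $O(|m|)$ intervals on which $F$ is linear. On an interval of length $\ell$, the function approaches the residue at most $\ell|m|/p+2$ times, each time for at most $2w/|m|+1$ values of $i$. Now sum over the intervals.
\end{proof}

\section{Marked Cells and Strands}\label{sec:mark}

Fix an integer $t$ such that $r^*=p-1-2t$ lies in $[p/3,2p/3]$. Suppose that an $x$-line has been assigned an integer $U$; one should think of $2U$ as the expected position of its hole. We \emph{mark} the cells
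\[
\mu_m(U)=2m+1+\left\lfloor\frac{m-U+t}{k}\right\rfloor\pmod p,\qquad m\in\mathbb Z.
\]
As integers, these satisfy $\mu_{m+k}(U)=\mu_m(U)+p$ and $\mu_{m+1}(U+p)=\mu_m(U)$. Also,
\begin{equation}\label{eq:dom}
-p<\mu_m(U)\leq0\iff mp+t<U\leq(m+k)p+t,
\end{equation}
with $\mu_m(U)=0$ for the first $k$ of these values of $U$.

Let $r\in[0,p)$ be the residue of $x-2U$. The $k$ marked cells are those with odd $r<r^*$ and those with even $r>r^*$. Call a domino \emph{normal} if its left cell has odd $r$. The line is \emph{sound with margin $w$}, where $2\leq w\leq p/10$, if all cells with $|r-r^*|\leq w$ are covered by normal dominoes. We need two facts.
\begin{enumerate}
\item[(M1)] A line of excess $e$ has at most $e+1$ marked holes, and exactly $e$ if it is sound. Indeed, it has $k-e$ dominoes, and every domino except $\{r^*,r^*+1\}$ contains exactly one marked cell.
\item[(M2)] Let two adjacent lines be assigned $U$ and $U'$, with $2|U-U'|+2\leq w$. Suppose that $\mu_m(U)=\mu_m(U')$ or that both lines are sound. Then a cube meeting both lines covers $\mu_m(U)$ in the first if and only if it covers $\mu_m(U')$ in the second. Indeed, if the two values differ, they form a domino that is normal for both lines and lies within the margin.
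\end{enumerate}

Now take a slice with coordinates $(x,z)$ and assign $U(z)$ to row $z\in\mathbb Z$. Assume that $U(z+p)=U(z)+\beta p$ with $\beta>0$, and that the steps of $U$ are as small as (M2) requires. Let $z_m$ be the least $z$ with $U(z)>mp+t$, so that $z_m$ is nondecreasing and $z_{m+\beta}=z_m+p$. \emph{Strand $m$} consists of the cells $(\mu_m(U(z)),z)$ with $z_m\leq z<z_{m+k}$. Two pairs $(m,z)$ give the same marked cell exactly when they differ by an integer combination of $(k,0)$ and $(\beta,p)$. Hence the strands $0,\dots,\beta-1$ partition the marked cells of the slice.

\begin{lem}\label{lem:strand}
If all rows are sound, then the number of holes on strand $m$ has the same parity as the number of integers $z\in[z_m,z_{m+k})$ for which $(0,z)$ is a hole.
\end{lem}

\begin{proof}
The first cell of the strand is $(0,z_m)$, and the cell that would follow its last one is $(0,z_{m+k})$. Both lie within the margin, so both are covered. Let $j$ be the number of these two cells whose square extends downwards. By (M2), the squares match the covered cells of the strand in consecutive pairs, except for $j$ cells at its ends. So the number of holes is congruent to $z_{m+k}-z_m+j$ modulo $2$. The same count applies to column $0$.
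\end{proof}

\begin{lem}\label{lem:div}
If an $x$-flat slice has excess $1$ and its slope $A$ is divisible by $4$, then $A$ divides $k+1$.
\end{lem}

\begin{proof}
We may assume that $A>0$, that column $0$ is good and, after adding $p$ to $X$ if necessary, that $X$ is even. Put $U=X/2$, so that $\beta=A/2$, and take a margin $w=O(A)$. Good rows are sound for every $t$. By Lemma~\ref{lem:flat}(b), the bad row is sound for all but $O(A)$ values of $t$. Choose $t$ so that all rows are sound. By (M1), exactly one strand contains a hole, and it contains only one.

Column $0$ has one hole per period. The number of its holes below $z_m$, counted from a fixed origin, is therefore $\lfloor(m-m_0)/\beta\rfloor$ for some $m_0$. Write $k=\nu\beta+\tau$ with $0\leq\tau<\beta$. By Lemma~\ref{lem:strand}, the number of holes has the parity of $\nu+1$ on $\tau$ strands and that of $\nu$ on the other $\beta-\tau$. So either $\nu$ is even and $\tau=1$, or $\nu$ is odd and $\tau=\beta-1$. That is, $k\equiv\pm1\pmod A$. The plus sign is impossible since $k\equiv3\pmod4$.
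\end{proof}

\section{The Structure of Dense Packings}\label{sec:dense}

In this section and the next we assume, for a contradiction, that there are $\delta\in(0,1)$ and a sequence of packings with
\begin{equation}\label{eq:hyp}
p=8q-1,\quad q\text{ prime},\quad q\to\infty,\quad E\leq(3-\delta)p.
\end{equation}
We choose $K$ large in terms of $\delta$, and then $\varepsilon$ small in terms of $K$. In each direction, at most $3p/K$ slices are not tame, and at most $9p$ holes lie on bad lines. As excesses of slices are odd, at least $\delta p/2$ slices in each direction have excess $1$.

Given a set of parallel slices of excess $1$ and a direction, say $x$, contained in them, pass to a subsequence along which the median of $N_x/p$ converges. Keep the lower half of the set if the limit is zero, and the upper half otherwise. Doing this twice for each of the three families, we obtain sets $\mathcal X,\mathcal Y,\mathcal Z$ of at least $\delta p/8$ $x$-, $y$- and $z$-slices of excess $1$. In each set, each of the two directions is either \emph{short}, with $N=o(p)$ uniformly, or \emph{long}, with $N/p$ bounded away from zero. By Lemma~\ref{lem:prod}, if one direction is long, then the slices are flat in the other direction, with bounded slope.

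\begin{lem}\label{lem:short}
Some direction is short in both of the sets whose slices contain it.
\end{lem}

\begin{proof}
Otherwise we can name the coordinates so that $y$ is long in $\mathcal Z$, $z$ is long in $\mathcal X$, and $x$ is long in $\mathcal Y$. Write $\approx$ for congruence modulo $p$ up to a bounded error. A positive proportion of the slices $z\in\mathcal Z$ have the same slope $a$. In each of them, the holes on good lines satisfy $x\approx ay+g(z)$ for some $g(z)$.

Choose one slice in $\mathcal X$ and one in $\mathcal Y$, each with boundedly many holes on bad lines of any direction. Their other holes satisfy $y\approx bz+\mathrm{const}$ and $z\approx cx+\mathrm{const}$, respectively, where $b$ and $c$ are bounded and even. Intersecting these two slices with the slice $z$ gives
\[
g(z)\approx-abz+\mathrm{const},\qquad z\approx c\,g(z)+\mathrm{const},
\]
with boundedly many exceptions $z$. Thus $(1+abc)z\approx\mathrm{const}$. Since $1+abc$ is bounded and odd, this has boundedly many solutions, a contradiction.
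\end{proof}

Let $x$ be such a direction. The slices $y\in\mathcal Y$ and $z\in\mathcal Z$ are then $x$-flat. Denote their slopes by $A(y)$ and $a(z)$, and let $L=o(p)$ bound the absolute values of all these slopes. Signs of holes in a $z$-slice are defined by (\ref{eq:pin}) with $y$ in place of $z$.

\begin{lem}\label{lem:sign}
If $z\in\mathcal Z$ and the slice $z'=z\pm1$ is tame, then it is $x$-flat and its slope has the sign of $a(z)$. The same holds with $y$ and $z$ interchanged.
\end{lem}

\begin{proof}
Let $X$ be the function of Lemma~\ref{lem:flat} for the slice $z$, and put $a=a(z)$. For all but $O(1)$ values $y\in\mathcal Y$, the $x$-lines $(y,z)$ and $(y,z')$ are good. Their holes are then within distance $o(p)$ of each other, by Lemma~\ref{lem:flat}(a) for the slice $y$.

Suppose that the slice $z'$ is $x$-flat, with function $X'$ and a slope $a'$ of the opposite sign. Lemma~\ref{lem:equi}, with $F=X'-X$ and $m=a'-a$, allows only $O(\varepsilon p)$ such values of $y$. Suppose instead that it is not $x$-flat. Then it is $y$-flat with a bounded slope $c$, and $cX(y)-y$ is within $o(p)$ of a fixed residue for all but $O(1)$ of these $y$. Lemma~\ref{lem:equi}, with $m=ca-1$, allows only $o(p)$ such values. Both cases contradict $|\mathcal Y|\geq\delta p/8$.
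\end{proof}

\begin{lem}\label{lem:24}
After a symmetry of the torus, there is a set $\mathcal Z_0$ of at least $\delta p/200$ values of $z$ such that the hole of every good $x$-line with $z\in\mathcal Z_0$ satisfies
\begin{equation}\label{eq:plane}
x\equiv2(y+2z+u)\pmod p\quad\text{for some integer } u=O(1).
\end{equation}
\end{lem}

\begin{proof}
Discard from $\mathcal Y$ and $\mathcal Z$ the slices with a neighbor that is not tame. At least $\delta p/10$ remain in each set. Call $(y,z)\in\mathcal Y\times\mathcal Z$ \emph{suitable} if the following hold.
\begin{itemize}
\item The $x$-line $(y,z)$ is good, and its hole $H=(x,y,z)$ is $L$-calm in both the slice $y$ and the slice $z$.
\item The holes of the lines $(y,z\pm1)$ are regular in their $z$-slices and have the sign of $a(z)$ there. Likewise, those of $(y\pm1,z)$ are regular in their $y$-slices and have the sign of $A(y)$.
\end{itemize}
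By Lemmas~\ref{lem:flat} and \ref{lem:sign}, only $O(\varepsilon p^2)$ pairs are unsuitable, which is less than half of them.

Take a suitable pair, with slopes $A$ and $a$. By interchanging and reflecting $y$ and $z$ we may assume that $A\geq a>0$. The hole $H'=(x+A,y,z+1)$ is positive in both its $y$-slice and its $z$-slice. We claim that the cube on its $-z$ side extends in direction $+y$.

If it extends in direction $-y$, then the cube on the $-y$ side of $H'$ must extend in direction $+z$. This forces the cube on the $+z$ side to extend in direction $+y$, which in turn forces the cube on the $+y$ side to extend in direction $-z$. By positivity, this last cube extends in direction $+x$. So the line $(y+1,z)$ has the domino $\{x+A,x+A+1\}$. But that line is good with its hole at $x+a$, and $A-a$ is even and nonnegative. This contradiction proves the claim.

The cube on the $+x$ side of $H'$ extends in the directions $-z$ and $-y$, and the cube on the $+x$ side of $H$ extends in direction $-y$. Along the line $(y,z)$, the cubes at positions $x+1$, $x+A$ and $x+A+1$ therefore extend in the directions $-y$, $+y$ and $-y$. By Lemma~\ref{lem:flat}(d) for the slice $z$, $A$ is an even multiple of $a$. In particular $4\mid A$, and Lemma~\ref{lem:div} gives $A\mid k+1=4q$. Since $q$ is prime and $A=o(p)$, we get $A=4$ and $a=2$.

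One of the eight choices of order and signs serves a sixteenth of all pairs. After that normalization, some slice $y_0$ has slope $4$, and at least $\delta p/160$ slices $z$ have slope $2$. Let $\mathcal Z_0$ consist of those for which the line $(y_0,z)$ is good. On the good $x$-lines of the slice $y_0$, the hole is at $4z+\mathrm{const}$ plus a bounded even number. In a slice $z\in\mathcal Z_0$, it is at $2y+\mathrm{const}$ plus a bounded even number. Comparing these on the line $(y_0,z)$, and translating in $x$, gives (\ref{eq:plane}).
\end{proof}

Lemma~\ref{lem:24} concerns only a small proportion of the slices. We now transfer it to most $x$-slices, each of which carries information about all values of $y$ and $z$. Call an $x$-slice \emph{typical} if it is tame and fewer than $|\mathcal Z_0|/2$ of its holes lie on bad $x$-lines. All but $3p/K+O(1)$ of the $x$-slices are typical.

\begin{lem}\label{lem:layer}
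A typical $x$-slice is $y$-flat with slope $-2$. The holes on its good $y$-lines satisfy (\ref{eq:plane}), and the parity $u_x$ of $u$ is the same for all of them.
\end{lem}

\begin{proof}
At least $|\mathcal Z_0|/2-O(1)$ regular holes of the slice satisfy (\ref{eq:plane}), so they have $y+2z$ within $O(1)$ of a fixed residue. If the slice is $y$-flat with slope $b\neq-2$, then Lemma~\ref{lem:equi} with $m=b+2$ allows only $O(\varepsilon p)$ such holes. If it is not $y$-flat, then it is $z$-flat with a bounded slope $c$, and the same lemma with $m=1+2c$ allows only boundedly many. So the slope is $-2$. On its good $y$-lines, $y+2z$ is then a constant plus a bounded even number.
\end{proof}

\section{A Signed Count of Holes}\label{sec:count}

Assign $U=y+2z$ to the $x$-line $(y,z)$, and use the margin $w=6$. Thus $r\equiv x-2y-4z$. We first show that almost all lines are sound.

\begin{lem}\label{lem:sound}
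For some choice of $t$, the number $s$ of unsound $x$-lines is at most $c_0p/K$, where $c_0$ is an absolute constant.
\end{lem}

\begin{proof}
Call a domino on an $x$-line \emph{wrong} if it is not normal and its left cell has $r\in[p/4,3p/4]$. We claim that if the slices $x$ and $x+1$ are both typical, then only $O(1)$ wrong dominoes occupy the positions $\{x,x+1\}$.

For a cell $(x,y,z)$, let $v\in[0,p)$ be the residue of $y+2z-x/2$, where division is modulo $p$. By Lemmas~\ref{lem:layer} and \ref{lem:flat}(b), the cube at this cell extends in direction $+y$ exactly when $v+u_x$ is odd. The only exceptions are the cells with $v$ within $O(1)$ of $0$ or $p$, and $O(1)$ further cells. For the cell $(x+1,y,z)$, the value $v$ is replaced by $v+k$ if $v\leq k$, and by $v-k-1$ otherwise. These two shifts have different parities. So, outside the exceptions, the two cells have the same direction of extension in one of the ranges $v\leq k$ and $v>k$, and opposite directions in the other.

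As $r\equiv-2v$, the first range corresponds to odd $r$ and the second to even $r$. For odd $r\in[p/4,3p/4]$, the good lines with $z\in\mathcal Z_0$ have the domino $\{x,x+1\}$, so the directions agree in the first range. Hence they disagree in the second range, where a single cube cannot cover both cells. This proves the claim.

At most $7p/K$ values of $x$ are not covered by the claim. So each line has at most $7p/K$ wrong dominoes, apart from $O(p)$ additional ones in the whole packing.

A good line that is unsound for some $t$ has only abnormal dominoes on one side of the margin. It therefore has at least $p/25$ wrong dominoes, and there are $O(1)$ such lines. The at most $3p$ bad lines together have $21p^2/K+O(p)$ holes and wrong dominoes at most. Each of these makes its line unsound for at most $10$ of the roughly $p/6$ values of $t$. Averaging over $t$ completes the proof.
\end{proof}

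Fix this $t$. Translating $x$ and $y$ in a way that preserves $r$, we may assume that the slice $x=0$ is typical. Every marked cell can be written as $(\mu_m(y+2z),y,z)$ with integers $m,y,z$ satisfying (\ref{eq:dom}). The triple $(m,y,z)$ is unique up to the vectors $(1,p,0)$ and $(2,0,p)$. The \emph{sign}
\[
\sigma=(-1)^{m+y+u_0}
\]
of the marked cell is therefore well defined. Let $n_+$ and $n_-$ be the numbers of marked holes of each sign. By (M1),
\begin{equation}\label{eq:total}
n_++n_-\leq E+s.
\end{equation}

\begin{lem}\label{lem:plus}
$n_+\geq p-s-O(1)$.
\end{lem}

\begin{proof}
For all but $s+O(1)$ values $y\in[0,p)$, all $x$-lines of the slice $y$ are sound, the $z$-line with $x=0$ is good, and its hole lies on a good $y$-line. Take such a $y$, and consider in this slice the strand $m\in\{0,1\}$ with $m\equiv y+u_0\pmod2$. All its cells have sign $+1$.

By Lemma~\ref{lem:layer}, the holes of the $z$-line occur at $y+2z=m'p-u$, for a fixed bounded $u\equiv u_0\pmod 2$ and all $m'\equiv m\pmod2$. Such a hole has $z_m\leq z<z_{m+k}$ exactly when $m<m'\leq m+k$. There are $(k-1)/2$ such values of $m'$, and this number is odd. By Lemma~\ref{lem:strand}, the strand contains a hole.
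\end{proof}

\begin{lem}\label{lem:minus}
$n_--n_+\geq p-8s-O(1)$.
\end{lem}

\begin{proof}
For $z\in[0,p)$, let $P_z$ be the sequence of cells $(\mu_0(y+2z),y,z)$ with $y_1\leq y<y_1+kp$, where $y_1=t+1-2z$. These sequences partition the marked cells. The sign alternates along $P_z$, whose length $kp$ is odd. The first cell is $Q=(0,y_1,z)$, and the cell that would follow the last one is again $Q$. Let $S_z$ be the sum of the signs of the holes on $P_z$.

Suppose that all $x$-lines of the slice $z$ are sound and that the $y$-line through $Q$ is good. Then $Q$ is covered. By (M2), the cubes match the covered cells of the cyclic sequence $P_z$ in consecutive pairs. Every pair has opposite signs, unless it consists of the last and the first cell. Thus $S_z=\sigma(Q)$ if the cube at $Q$ extends in direction $+y$, and $S_z=-\sigma(Q)$ otherwise.

The last hole before $Q$ on its $y$-line has $y=-u-2z\equiv u_0\pmod2$. So the cube extends in direction $+y$ exactly when $y_1+u_0$ is odd, that is, when $\sigma(Q)=-1$. In both cases $S_z=-1$.

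At most $s+O(1)$ other values of $z$ remain. For these, the matching can fail only where $P_z$ changes its $x$-coordinate between two lines of which one is unsound. Each pair of adjacent lines in the slice accounts for exactly one such change, so there are at most $2s$ failures in all. If $P_z$ has $f$ failures, then $|S_z|\leq3+2f$. Summing over $z$ gives $n_+-n_-\leq-p+8s+O(1)$.
\end{proof}

Writing $n_++n_-=2n_++(n_--n_+)$, we obtain from (\ref{eq:total}) and the last three lemmas that
\[
E\geq3p-11s-O(1)\geq(3-11c_0/K)p-O(1).
\]
For $K>11c_0/\delta$ this contradicts (\ref{eq:hyp}). Hence $E\geq(3-o(1))p$ for all packings with $p=8q-1$ and $q$ prime.

\section{Results}\label{sec:results}

We use three results of Baumert \textit{et al.}~\cite[Theorem 3, Corollary 2 and Lemma 2]{B}. For $n\geq1$ and odd $p\geq5$,
\begin{align}
G(d,n2^d+1)&=n(n2^d+1)^{d-1},\label{eq:b1}\\
G(d,p)&\geq1+G(d,p-2)\frac{p^d-2^d}{(p-2)^d},\label{eq:b2}\\
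G(d,p)&\leq\left\lfloor\frac p2\,G(d-1,p)\right\rfloor.\label{eq:b3}
\end{align}
Let $d\geq3$ be fixed and $p\equiv7\pmod{2^d}$, $p>7$. Applying (\ref{eq:b1}) to $p-6$ and then (\ref{eq:b2}) three times gives
\begin{equation}\label{eq:low}
G(d,p)\geq\frac{p^d}{2^d}\left(1-\frac1{p-6}\right)-O(1)=\frac{p^d-p^{d-1}-6p^{d-2}}{2^d}-O(p^{d-3}),
\end{equation}
where the constants now depend on $d$.

\begin{thm}\label{thm:main}
If $p=8q-1$ and $q$ tends to infinity through the primes, then
\[
G(3,p)=\frac{p^3-p^2-6p}{8}+o(p).
\]
\end{thm}

\begin{proof}
The lower bound is (\ref{eq:low}). The upper bound follows from (\ref{eq:size}) and the inequality $E\geq(3-o(1))p$ of Section~\ref{sec:count}.
\end{proof}

\begin{cor}
Fix $d\geq3$. If $p=8q-1$ and $q$ tends to infinity through the primes, then
\[
G(d,p)\leq\frac{p^d-p^{d-1}-6p^{d-2}}{2^d}+o(p^{d-2}).
\]
Equality holds along the primes $q\equiv1\pmod{2^{d-3}}$.
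\end{cor}

\begin{proof}
Apply (\ref{eq:b3}) $d-3$ times to Theorem~\ref{thm:main}. For the stated primes, which are infinite in number by Dirichlet's theorem, we have $p\equiv7\pmod{2^d}$, so (\ref{eq:low}) applies.
\end{proof}

The bounds in dimension three are collected in Table~\ref{tab:bounds}.

\begin{table}[htbp]
\begin{center}
\caption{Bounds on $G(3,p)$}\label{tab:bounds}
\begin{tabular}{lll}\\\hline
$p$ & Lower bound & Upper bound\\\hline
$8n+1$ & $(p^3-p^2)/8\ ^a$ & the same $^a$\\
$8n+3$ & $(p^3-p^2-2p-4)/8\ ^a$ & the same $^a$\\
$8n+5$ & $(p^3-p^2-4p)/8\ ^a$ & $(p^3-p^2-4p)/8+2\ ^b$\\
$8n+7$ & $(p^3-p^2-6p)/8-O(1)\ ^a$ & $(p^3-p^2-2p)/8\ ^a$\\
$8q-1$, $q$ prime & $(p^3-p^2-6p)/8-O(1)\ ^a$ & $(p^3-p^2-6p)/8+o(p)\ ^c$\\\hline
\end{tabular}

\medskip
\begin{tabular}{ll}
\multicolumn{2}{l}{Key to Table~\ref{tab:bounds}.}\\
$^a$ & Baumert \textit{et al.}~\cite{B}\\
$^b$ & Bohman, Holzman, and Natarajan \cite{BHN13}\\
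$^c$ & Theorem~\ref{thm:main}
\end{tabular}
\end{center}
\end{table}

Primality was used only in Lemma~\ref{lem:24}, to pass from $A\mid4q$ to $A=4$. For composite $q$, other slopes survive that step. We expect the formula of Theorem~\ref{thm:main} to hold for all $p\equiv7\pmod8$, but we have not proved the analogue of Lemma~\ref{lem:sound} for these slopes.

\end{document}
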